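\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\begin{document}

\title{Blotto Games with Costly Winnings: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of I.~Nowik and T.~Nowik on the sequential
Blotto game in which each win carries a fee. The theorem states that if all
$m\geq 2$ players start with resources above an explicit threshold, then each can
guarantee a share of the total payoff, in expectation, equal to his share of the
resources, and the Nash equilibrium is unique up to behavior off the path of play.
The proof compares two weighted averages of the same two numbers.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

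We consider the Blotto game with costly winnings, introduced by Nowik and Nowik in
\cite{NN}. Several players with limited resources compete for $n$ prizes, one after
the other. Each prize is awarded by a lottery, with chances proportional to the
amounts invested in it. Its winner is then charged a fee, which comes out of the
resources he has left for the later prizes.

The main result of \cite{NN} (Theorem~3.5 there for two players, Theorem~4.1 for
$m$ players) assumes that every initial resource exceeds an explicit threshold $M$.
It exhibits strategies which guarantee each player his proportional share of the
prizes in expectation, and shows that they form the unique Nash equilibrium.
Uniqueness here refers, as it must, to the investments actually made in the course
of play. We prove this result in full, with the same threshold, and allowing
randomized strategies (Theorem~\ref{main}).

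The game descends from that of Borel (\cite{B}). For simultaneous lotteries without
fees, the equilibrium in which resources are split in proportion to the prizes is
due to Friedman (\cite{F}) for two players, and to Duffy and Matros (\cite{DM}) for
more. Sequential versions without fees are studied in \cite{SE}, \cite{KKS},
\cite{ACI}. The closest of these is the work of Anbarci, Cingiz and Ismail
(\cite{ACI}), where the proportional split is shown to be a subgame perfect
equilibrium for any number of players, unique in the case of two.

The proof in \cite{NN} follows a player who deviates from the equilibrium. His
payoff is bounded by a rational function of his first investment, and this function
is maximized by means of a substitution and an explicit factorization. The argument
for lotteries in \cite[Theorem~1]{ACI} is a computation of the same kind. When there
are fees, the deviating player may also become too poor to return to the equilibrium
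strategy. This is handled in \cite{NN} by carrying an auxiliary notion of
``effectiveness'' through the induction, with separate cases for a zero resource and
a zero investment.

We follow instead a player who keeps to the equilibrium strategy. He always invests
a positive amount and always stays above the threshold, so these cases do not arise.
His opponents enter only through their totals, so their number plays no role. The
maximization is replaced by the following observation. Let $q$ be his chance of
winning the first stage, and $r$ his expected share of the resources left after it.
His present share is an average of $q$ and $r$, weighted by resources. The share of
the prizes he can secure is an average of $q$ and $r$, weighted by prizes. His
strategy ensures that whenever the two weightings differ, the second one favors the
larger of $q$ and $r$.

From \cite{NN} we keep the threshold, the strategies, the induction on the number of
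stages, and the constant sum type of reasoning which leads from guarantees to
uniqueness. No result of \cite{NN}, or of any other paper, is assumed.

The game and the threshold are described in Section~\ref{game}, and the theorem is
proved in Section~\ref{nash}.

\section{The $m$-person game}\label{game}

The game is specified by the following.
\begin{enumerate}
\item Players $P_1,\dots,P_m$, $m\geq 2$, with initial resources
$A^1,\dots,A^m\geq 0$.
\item Prizes $w_1,\dots,w_n>0$, one for each of the $n$ stages.
\item Fees $c_1,\dots,c_{n-1}\geq 0$, and $c_n=0$.
\end{enumerate}

Player $P_i$ enters stage $k$ with resource $A^i_k$, where $A^i_1=A^i$. The players
simultaneously choose investments $x^i_k$, an investment being \emph{allowed} if
$x^i_k=0$ or $0<x^i_k\leq A^i_k-c_k$. Then $P_i$ wins the prize $w_k$ with
probability $x^i_k/\sum_j x^j_k$. If nothing is invested, the prize is not awarded.
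The winner continues with $A^i_{k+1}=A^i_k-x^i_k-c_k$, and every other player with
$A^i_{k+1}=A^i_k-x^i_k$. The payoff of a player is the sum of his prizes. A strategy
chooses each investment, possibly at random, as a function of the investments and
winners of the earlier stages.

Write $W_k=w_k+\dots+w_n$ and $S_k=\sum_j A^j_k$, and put
$$W=W_1,\qquad S=S_1,\qquad \lambda=\frac{w_1}{W}.$$
The threshold of \cite{NN} is
$$M=W\cdot\max_{1\leq k\leq n}
\Bigg(\frac{c_k}{w_k}+\sum_{l=1}^{k-1}\frac{c_l}{W_{l+1}}\Bigg)\geq 0.$$
For $n\geq 2$, stages $2,\dots,n$ form a game of the same kind, whose threshold we
denote by $M'$. All we need to know about $M$ is the following one step version of
\cite[Proposition~2.1]{NN}.

\begin{prop}\label{step}
Let $n\geq 2$ and $A^i>M$. Then $\lambda A^i>c_1$. Furthermore, any investment
$0\leq x^i_1\leq\lambda A^i$ is allowed, and leaves $P_i$ with $A^i_2>M'$ whatever
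the outcome of the first stage.
\end{prop}

\begin{proof}
The first term in the maximum defining $M$ is $c_1/w_1$. The others are the terms in
the maximum defining $M'$, each increased by $c_1/W_2$. So $A^i/W$ exceeds both
$c_1/w_1$ and $(M'+c_1)/W_2$. That is, $\lambda A^i>c_1$ and
$A^i-\lambda A^i-c_1>M'\geq 0$.
\end{proof}

\section{Nash equilibrium}\label{nash}

We recall the strategies of \cite{NN}.

\begin{dfn}\label{strategy}
Let
$$a^i_k=\frac{A^i_k}{S_k}\Big(\frac{w_k}{W_k}S_k-c_k\Big),$$
with $a^i_k=0$ if $S_k=0$. Under the strategy $\sigma^i$, the investment of $P_i$ at
stage $k$ is $a^i_k$ when this amount is allowed, and $0$ when it is not.
\end{dfn}

From the second stage on, $\sigma^i$ is the corresponding strategy of the shorter
game. If $A^i>M$ then $a^i_1$ is positive and allowed. Indeed, for $n=1$ it equals
$A^i$. For $n\geq 2$ we have $\lambda S\geq\lambda A^i>c_1$, so
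$0<a^i_1\leq\lambda A^i$, and Proposition~\ref{step} applies to this investment.

Both existence and uniqueness of the equilibrium will follow from the next theorem.

\begin{thm}\label{guarantee}
Assume that $A^i>M$ and that $P_i$ plays $\sigma^i$. Then for any resources and any
strategies of the other players, his expected payoff is at least $A^iW/S$. If
equality holds, then with probability $1$
\begin{equation}\label{equal}
\sum_{j\neq i}x^j_1=\sum_{j\neq i}a^j_1.
\end{equation}
\end{thm}

\begin{proof}
We use induction on $n$. Condition on the investments of the first stage, and let
$X\geq a^i_1>0$ be their sum. Put
$$p=\frac{A^i}{S},\qquad q=\frac{a^i_1}{X},\qquad \theta=\frac{X+c_1}{S}.$$
Thus $p$ is the share of $P_i$ in the resources, $q$ is his chance of winning the
first stage, and $\theta$ is the fraction of all resources consumed by that stage,
whoever wins it. Since $\sum_j a^j_1=\lambda S-c_1$, condition \eqref{equal} says
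that $\theta=\lambda$. So it is enough to show that the conditional expected payoff
is at least $pW$, and is greater than $pW$ if $\theta\neq\lambda$.

By Definition~\ref{strategy} we have
$q=p\cdot\frac{\lambda S-c_1}{\theta S-c_1}$, where $p>0$ and $\theta S-c_1=X>0$.
Hence
\begin{equation}\label{sign}
q-p \ \text{ has the same sign as } \ \lambda-\theta.
\end{equation}
This settles the case $n=1$, in which $\theta\leq 1=\lambda$ and the expected payoff
is $qW$.

Let $n\geq 2$. By Proposition~\ref{step} we have
$(1-\theta)S=S_2\geq A^i_2>M'\geq 0$, so $\theta<1$. Let $r$ be the expected value
of $A^i_2/S_2$. In expectation, $P_i$ spends
$a^i_1+qc_1=q(X+c_1)=q\theta S$ on the first stage, and is left with
$r(1-\theta)S$. These two amounts add up to $A^i=pS$, so
\begin{equation}\label{average}
p=\theta q+(1-\theta)r.
\end{equation}
Since $A^i_2>M'$, the induction hypothesis applies after every outcome of the first
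stage. So the expected payoff of $P_i$ is at least
$$w_1q+W_2r=W\big(\lambda q+(1-\lambda)r\big)=pW+W(\lambda-\theta)(q-r).$$
By \eqref{average} we have $q-p=(1-\theta)(q-r)$, so by \eqref{sign}, $q-r$ has the
same sign as $\lambda-\theta$. The last term is therefore positive if
$\theta\neq\lambda$, and zero otherwise.
\end{proof}

We can now deduce the theorem of Nowik and Nowik.

\begin{thm}\label{main}
Assume $A^1,\dots,A^m>M$, and let $v_i=A^iW/S$. Then $\sigma^i$ guarantees $P_i$ an
expected payoff of at least $v_i$, and $(\sigma^1,\dots,\sigma^m)$ is a Nash
equilibrium with expected payoffs $v_1,\dots,v_m$. This equilibrium is unique: in
every Nash equilibrium, with probability $1$, $x^i_k=a^i_k$ for all $i$ and $k$.
\end{thm}

\begin{proof}
The guarantee is given by Theorem~\ref{guarantee}. The payoffs always add up to at
most $W=\sum_j v_j$. So if every $P_j$ with $j\neq i$ plays $\sigma^j$, then $P_i$
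can expect at most $v_i$, which he obtains by playing $\sigma^i$. Hence
$(\sigma^1,\dots,\sigma^m)$ is an equilibrium with the stated payoffs.

Now take any equilibrium. Each $P_i$ expects at least $v_i$ in it, since he could
switch to $\sigma^i$. As $\sum_j v_j=W$, each expects exactly $v_i$. The switch to
$\sigma^i$ cannot give him more, so it gives equality in Theorem~\ref{guarantee}.
The first investments of the other players are not affected by this switch.
Therefore, in the given equilibrium, the differences $d_j=x^j_1-a^j_1$ satisfy with
probability $1$
$$\sum_{j\neq i}d_j=0\qquad\text{for every } i.$$
Adding these equations gives $(m-1)\sum_j d_j=0$. So $\sum_j d_j=0$, and hence every
$d_i=0$.

This proves uniqueness at the first stage. If $n\geq 2$, that stage now leads to one
of $m$ subgames, according to its winner. Each of them is reached with positive
probability, so the given strategies form an equilibrium in each, as a profitable
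deviation there would be profitable in the whole game. By Proposition~\ref{step},
all resources in these subgames exceed $M'$, and induction on $n$ completes the
proof.
\end{proof}

We remark that uniqueness, here as in \cite{NN}, cannot extend to all positions off
the path of play. If $\sigma^i$ is altered only at positions which follow a
departure of $P_i$ himself from $\sigma^i$, then it still guarantees $v_i$, and so
the strategies still form a Nash equilibrium.

\end{document}
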